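# Online Convex Matrix Factorization below the Carathéodory Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex matrix factorization explains each basis vector as a convex combination of data samples. The online method of Agarwal, Peng and Milenkovic [1] stores $N$ representative samples per basis vector and updates them by greedy swaps, but its convergence rate does not depend on $N$. We determine what each representative is worth when $N$ is at most the dimension $m$. After $t$ samples, the best online rule brings the convex hull of its representatives within order $t^{-h}$ of an interior target, where
$$h=\frac1m+\frac1{m-1}+\dots+\frac1{m-N+1}.$$
Greedy swapping attains only the last term of this sum, while offline selection attains $N$ times the last term. Representing a cluster centroid at the statistical rate $t^{-1/2}$ therefore takes about $m/3$ samples offline, about $(1-e^{-1/2})m$ online, and at least $m-1$ with greedy swaps. The optimal rule ranks its representatives and has no tuning parameters. It also follows any interior target moving at speed $\beta$ with average error $O(\beta^{N/(m+1)})$, which is again optimal.

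## 1 Introduction

Convex matrix factorization (cvxMF) [2] requires the basis vectors to lie in the convex hull of the data, so that each can be explained by actual samples. Online matrix factorization [3] scales to large datasets by discarding samples once they are processed. Agarwal, Peng and Milenkovic [1] reconciled the two. They attach to each basis vector a small *representative set* of stored samples, whose convex hull is its *representative region*. A new sample replaces a stored one when this lowers a surrogate loss. The approach was later carried over to network data [4].

The analysis in [1] gives the rate $O(t^{-2/(m+2)})$ for the excess surrogate loss, which corresponds to $O(t^{-1/(m+2)})$ in distance. This rate is the same for one representative as for a hundred. By Carathéodory's theorem, $m+1$ representatives can hold a running mean exactly. Interpretable sets are much smaller: the MNIST experiment in [1] stores 150 images in dimension 784. We therefore ask: *how much accuracy does each additional representative buy when $N\le m$, and does greedy swapping obtain it?*

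We answer both questions for targets in the interior of the data. The $j$-th representative adds exactly $1/(m-j+1)$ to the optimal exponent. Greedy swapping loses every contribution except the last. A different swap test, which we call the **ranked rule**, collects them all. The same rule is optimal for moving targets. Inside online cvxMF, it follows the surrogate minimizer at the time-averaged rate $t^{-N/(m+1)}$.

Several lines of work approximate a point by a few samples. Approximate Carathéodory theorems [5, 6] and data selection for mean estimation [7] give worst-case errors that decrease with $N$ but not with $t$. Hayakawa, Lyons and Oberhauser [8] estimate the probability that the hull of *all* samples contains a given point. Streaming convex hull algorithms [9] approximate the whole dataset. Closest to our question is the work of Immorlica, Lucier, Mobius and Siderius [10], who encode a mean by a retained subset of recent samples. In their model the number of retained samples must grow with the required accuracy. To our knowledge, the online exponents for fixed $N$ have not been determined before.

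Some of our tools have familiar sources. Cancelling an error in successive stages recalls the generalized birthday algorithm [11]. Affine projections that fall inside a simplex are central to Wolfe's nearest point algorithm [12]. Measuring drift by path length follows Zinkevich [13]. The offline rate, included as a benchmark, is a routine count of rare configurations in the spirit of [14].

Section 2 formulates the problem and Section 3 describes the ranked rule. Section 4 states the results and the main lemmas, and Section 5 compares the rates. Complete proofs are in the Supplement.

## 2 Notation and Problem Formulation

For a finite set $T\subset\mathbb R^m$, let $d(\theta,T)$ and $a(\theta,T)$ be the Euclidean distances from $\theta$ to the convex hull $\operatorname{cvx}T$ and to the affine hull $\operatorname{aff}T$. Both are defined as $1$ when $T=\emptyset$. We write $T+x$ for $T\cup\{x\}$. Throughout, $1\le N\le m$ and
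$$q_j=m-j+1,\qquad h_j=\sum_{i=1}^j\frac1{q_i},\qquad q=q_N,\qquad h=h_N .$$
The notation $Z_t=O_P(u_t)$ means that $Z_t/u_t$ is bounded in probability.

The samples $x_1,x_2,\dots$ are i.i.d. They are adapted to a filtration $(\mathcal F_t)$, and $x_t$ is independent of $\mathcal F_{t-1}$. A *target* is an adapted sequence of points $\theta_t$.

An *online rule* maintains an adapted buffer $Q_t\subseteq Q_{t-1}+x_t$, with $Q_0=\emptyset$ and $|Q_t|\le M$ for a constant $M\ge N$. It reports a nonempty representative set $S_t\subseteq Q_t$ with $|S_t|\le N$. The rule may know the distribution and base its decisions on the entire past, but it cannot recover a discarded sample. Our lower bounds for general rules allow any $M$. The two specific rules below use $M=N$ and start by storing the first $N$ samples.

The **greedy rule** chooses
$$S_t\in\operatorname*{arg\,min}\{d(\theta_t,S):\ S\subset S_{t-1}+x_t,\ |S|=N\},$$
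with ties broken arbitrarily. This is the swap step of [1, Algorithm 2] when the basis vectors decouple. Indeed, that step minimizes the surrogate
$$\hat g_t(\mathbf D)=\frac1t\sum_{n=1}^t\Big(\frac12\|x_n-\mathbf D\alpha_n\|^2+\lambda\|\alpha_n\|_1\Big),\qquad \mathbf D\in\mathbb R^{m\times k},$$
over the possible swaps, with each column $\mathbf D[i]$ confined to its representative region. Suppose that each code $\alpha_n$ is the indicator vector of the cluster of $x_n$, and that each sample is offered to its own cluster. Then the step is the greedy rule, with the running mean of that cluster as target.

## 3 Online Algorithm

The ranked rule stores an ordered list $(y_1,\dots,y_N)$. Given a point $\theta$, put $a_j=a(\theta,\{y_1,\dots,y_j\})$, so that $a_0=1$.

For $j\ge2$, project $\theta$ onto $\operatorname{aff}\{y_1,\dots,y_j\}$. Let $b_j$ be the radius of the largest ball in this affine space that is centered at the projection and contained in $\operatorname{cvx}\{y_1,\dots,y_j\}$. Set $b_j=0$ if the projection lies outside the convex hull or the points are affinely dependent. The *scores* of the levels are
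$$\sigma_1=a_1,\qquad \sigma_j=\max\{a_j,\ a_{j-1}-2b_j\}\quad(j\ge2).$$
The second term favors simplices in which the projection lies well inside.

> **Algorithm 1: Ranked rule, step $t$**
>
> 1. If $t\le N$, set $y_t=x_t$ and stop.
> 2. Evaluating scores at $\theta_{t-1}$, find the smallest $j$ with $\sigma_j(y_1,\dots,y_{j-1},x_t)<\sigma_j(y_1,\dots,y_j)$.
> 3. If such a $j$ exists, replace $y_j$ by $x_t$.

The idea is as follows. The first slot seeks a sample near the target. A segment from that sample can be aimed at the target very precisely, because an error at its far end is scaled down by the short distance at its near end. The segment gives the same advantage to a triangle, and so on. Improving an early slot usually spoils the later ones for a while, which is a loss the greedy rule never accepts.

For matrix factorization, we keep one list per column. Fix $\lambda,\kappa_1>0$ and a compact convex set $\Theta$ of admissible targets. The ridge term below is the one suggested in [1] to ensure strong convexity.

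> **Algorithm 2: Ranked online cvxMF**
>
> Start from any $\mathbf D_0$. For $t=1,2,\dots$:
>
> 1. Choose $\alpha_t\in\arg\min_\alpha\frac12\|x_t-\mathbf D_{t-1}\alpha\|^2+\lambda\|\alpha\|_1$.
> 2. Let $\mathbf D_t^\star$ minimize $\hat g_t(\mathbf D)+\frac{\kappa_1}2\|\mathbf D\|_F^2$ over $\Theta^k$, using the running averages of $\alpha_n\alpha_n^T$ and $x_n\alpha_n^T$ as in [3].
> 3. For each $i$, update list $i$ by Algorithm 1 with target $\mathbf D^\star_{t-1}[i]$.
> 4. Let $\mathbf D_t[i]$ be the point nearest to $\mathbf D_t^\star[i]$ in the convex hull of list $i$.

## 4 Convergence Analysis

We make two assumptions throughout.

**(A.1) The data have a bounded density with compact support.** The density $f$ is bounded and vanishes outside a compact convex set $\mathcal C$. After rescaling, $\mathcal C$ has diameter at most $1$.

**(A.2) The admissible targets are surrounded by data.** For some $\rho>0$, the density is bounded below by a positive constant on the $\rho$-neighborhood of $\Theta$.

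The letters $c,C$ denote positive constants that depend only on $m,N,M,f,\Theta,\rho$ and may change from line to line.

### 4.1 Main Results

**Theorem 1 (The optimal online rate).** *Let $\mu\in\Theta$.*

*(a) For every online rule, every $t\ge1$ and every $\varepsilon\in(0,1]$,*
$$\mathbb P\big(d(\mu,S_t)<\varepsilon^Nt^{-h}\big)\le C\varepsilon .$$

*(b) Suppose that $\theta_t\in\mathcal C$ and $\max_{t/2\le s\le t}\|\theta_s-\mu\|=O_P(\eta_t)$ for deterministic $\eta_t>0$. Then the ranked rule satisfies*
$$d(\mu,S_t)=O_P(t^{-h}+\eta_t).$$

For $N\ge2$ we have $1/q<h<N/q$. The next theorem identifies the two outer exponents.

**Theorem 2 (Offline and greedy rates).** *Let $\mu\in\Theta$.*

*(a) Let $d_t^{\rm off}$ be the minimum of $d(\mu,S)$ over all $N$-subsets of $\{x_1,\dots,x_t\}$. Then $t^{N/q}d_t^{\rm off}$ and its reciprocal are both $O_P(1)$.*

*(b) Let $N\ge2$ and $\theta_t\equiv\mu$. The greedy rule satisfies $\mathbb E\,d(\mu,S_t)\le Ct^{-1/q}$ and, almost surely,*
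$$\liminf_{t\to\infty}\ t^{1/q}(\log t)^{2N}d(\mu,S_t)>0. \tag{1}$$

*(c) Let $2\le N\le m-2$, let $\mu=\mathbb Ex_1$, and let $\theta_t$ be the running mean. Then the greedy rule satisfies (1) with positive probability.*

**Corollary 3 (Representing a centroid).** *Suppose that $\mu=\mathbb Ex_1\in\Theta$. An estimator in the convex hull of $N$ representatives can have error $O_P(t^{-1/2})$*

- *offline, if and only if $N\ge(m+1)/3$;*
- *online, if and only if $h\ge1/2$, and the least such $N$ is $(1-e^{-1/2})m+O(1)$;*
- *under the greedy rule aimed at the running mean, only if $N\ge m-1$.*

In matrix factorization the target depends on the algorithm's own past, and its rate of convergence is not known in advance. The next result needs only the length of its path.

**Theorem 4 (Moving targets).**

*(a) For every target with values in $\Theta$ and all $N\le t_1<t_2$, the ranked rule satisfies*
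$$\sum_{t=t_1}^{t_2-1}\mathbb E\big[d(\theta_t,S_t)^{(m+1)/N}\big]\le C\Big(1+\sum_{t=t_1}^{t_2-1}\mathbb E\|\theta_{t+1}-\theta_t\|\Big).$$

*(b) Suppose that $\Theta$ has nonempty interior, and let $\beta\in(0,1]$. There is a random target in $\Theta$, independent of the samples and with steps of length at most $\beta$, with the following property. Every online rule that sees the target only up to the current time satisfies*
$$\mathbb P\big(d(\theta_t,S_t)\ge c\beta^{N/(m+1)}\big)\ge\tfrac12\qquad\text{for all }t\ge1.$$

**Corollary 5 (Online cvxMF).** *For $t\ge N$, Algorithm 2 satisfies*
$$\frac1t\sum_{s=t}^{2t-1}\mathbb E\|\mathbf D_s-\mathbf D_s^\star\|_F\le Ct^{-N/(m+1)},$$
*where $C$ also depends on $k,\lambda,\kappa_1$.*

The proofs rest on three lemmas about a fresh sample $x$. The first two show that, at level $j$, a gain by a factor $u$ has probability of order $u^{q_j}$.

**Lemma 6.** *Let $\theta\in\mathcal C$, $u>0$, and $T\subset\mathcal C$ with $|T|=j-1<m$. Put $L=\operatorname{span}(T-\theta)$. For $x\in\mathcal C$:*

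- *if $a(\theta,T)>0$ and $a(\theta,T+x)\le u\,a(\theta,T)$, then $\operatorname{dist}(x-\theta,L)\le u$;*
- *if $d(\theta,T)>0$ and $d(\theta,T+x)\le u\,d(\theta,T)$, then $\operatorname{dist}(x-\theta,L)\le2u$.*

*Each hypothesis holds with probability at most $Cu^{q_j}$.*

Put $\gamma=\rho/9$, and call level $j$ of a list *settled* if $\sigma_j<\gamma a_{j-1}$.

**Lemma 7.** *Let $\theta\in\Theta$ and $j\le m$, and suppose that all levels of $(y_1,\dots,y_{j-1})$ are settled. Then, for $0<u\le1$,*
$$\mathbb P\big(\sigma_j(y_1,\dots,y_{j-1},x)\le u\,a_{j-1}\big)\ge cu^{q_j}.$$

The third lemma explains the failure of greedy swapping. A constant fraction of its swaps halve the error, so only about $\log t$ swaps occur. These are too few to bring a lower-dimensional face polynomially close to the target. We call the $(N-1)$-subsets of an $N$-set its *facets*.

**Lemma 8.** *Let $\mu\in\Theta$, and let $S\subset\mathcal C$ have $N\ge2$ points and $d=d(\mu,S)>0$. With $T$ ranging over the facets of $S$, put*
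$$r=\min_Td(\mu,T),\qquad d'=\min_Td(\mu,T+x),\qquad \pi=(d/r)^q.$$
*Then, for all $u,\varepsilon>0$:*

*P1) $\mathbb P(d'\le d/2)\ge c\pi$.*

*P2) $\mathbb P(d'\le u)\le C(u/r)^q$.*

*P3) With probability at most $C\varepsilon\pi$, there are a facet $T$ and a set $U\subsetneq T$ such that $d(\mu,T+x)\le2d$ and $d(\mu,U+x)<\varepsilon\,d(\mu,U)$.*

## 5 Comparison of the Rates

The table evaluates the exponents of $1/t$ for $m=10$. The last column is for a target with steps $O(1/t)$.

| $N$ | Greedy, $1/q$ | Best online, $h$ | Offline, $N/q$ | Moving target, $N/(m+1)$ |
|---|---|---|---|---|
| 2 | 0.111 | 0.211 | 0.222 | 0.182 |
| 4 | 0.143 | 0.479 | 0.571 | 0.364 |
| 5 | 0.167 | 0.646 | 0.833 | 0.455 |
| 8 | 0.333 | 1.429 | 2.667 | 0.727 |

The distance exponent from [1] is $0.083$ in every row, although it is stated there without restricting the target to the interior. Our upper bounds need some such restriction. For uniform data on a ball, a cap of depth $u$ has probability $O(u^{(m+1)/2})$. Even the hull of all samples therefore stays at distance at least of order $t^{-2/(m+1)}$ from a given boundary point.

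The results are asymptotic in $t$ for fixed $m$, and we report no experiments. Theorem 1(a) applies to every online method, including the full algorithm of [1]. The sharper greedy bounds in Theorem 2 concern fixed targets and running means. We have not determined the exact greedy exponent when sparse codes couple the columns.

# Supplement

## A Proofs of the Lemmas

We first record three properties of the scores, valid for points in $\mathcal C$.

**(S1)** We have $a_j\le\sigma_j\le a_{j-1}$, so the scores are nonincreasing in $j$. Each score is $3$-Lipschitz in $\theta$, because $a_j$ and $b_j$ are $1$-Lipschitz.

**(S2)** If level $j$ is settled, then $d(\theta,\{y_1,\dots,y_j\})=a_j$, since either $j=1$ or $b_j>0$.

**(S3)** If $j=1$ or level $j-1$ is settled, then $d(\theta,\{y_1,\dots,y_j\})\le\sigma_j$. Indeed, the distance equals $a_j$ if $j=1$ or $b_j>0$. Otherwise $\sigma_j=a_{j-1}$, and (S2) applies to level $j-1$.

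**Proof of Lemma 6.** Translate so that $\theta=0$. The two implications are immediate for $T=\emptyset$, so let $T\neq\emptyset$.

For the first, let $p$ be the projection of $0$ onto $\operatorname{aff}T$. Put $a=\|p\|$, $n=-p/a$ and $V=\operatorname{aff}T-p$, so that $L=V\oplus\mathbb Rn$. Write
$$x=\tau n+v+w\quad(v\in V,\ w\perp L),\qquad g=(\tau+a)n+w.$$
Then $x=p+v+g$ and $\|g\|=\operatorname{dist}(x,\operatorname{aff}T)\le1$. If $g=0$, then $w=0$. Otherwise $\operatorname{aff}(T+x)=p+V+\mathbb Rg$, and
$$a(0,T+x)=a\,\|w\|/\|g\|. \tag{2}$$
The hypothesis thus gives $\|w\|\le u$.

For the second, we may assume $u<1/2$, since $\|x\|\le1$. Put $d=d(0,T)$. Let $z=sx+(1-s)y$, with $y\in\operatorname{cvx}T$, be the point of $\operatorname{cvx}(T+x)$ nearest to $0$. Then $s\ge\|z-y\|\ge d/2$, and $s\operatorname{dist}(x,L)=\operatorname{dist}(z,L)\le ud$.

Finally, the points of the unit ball within $2u$ of $L$ have volume at most $Cu^{q_j}$. ∎

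**Proof of Lemma 7.** For $j=1$, use the ball of radius $u\rho$ about $\theta$. For $j\ge2$, the claim is trivial if $a=a_{j-1}=0$. Otherwise use the preceding notation with $T=\{y_1,\dots,y_{j-1}\}$.

Level 1 is settled, so $a<\rho/9$. Moreover, $T$ is affinely independent and
$$p+\{v\in V:\|v\|\le4a\}\subseteq\operatorname{cvx}T. \tag{3}$$
For $j=2$ this holds because $V=\{0\}$. For $j\ge3$ it holds because level $j-1$ is settled, which gives $b_{j-1}>4a_{j-2}/9>4a$.

By (A.2), with probability at least $cu^{q_j}$ we have
$$\rho/3\le\tau\le2\rho/3,\qquad\|v\|\le\rho/3,\qquad\|w\|\le u\rho/3.$$
On this event $\|g\|\ge\tau\ge\max\{3a,\|v\|,\|w\|\}$. The projection of $0$ onto $\operatorname{aff}(T+x)$ is $p+s_0g$, where
$$s_0\|g\|=a(\tau+a)/\|g\|\in[a/2,a].$$
A point of this affine hull within $a/2$ of the projection has the form $p+sg+v'$, with $0\le s\|g\|\le3a/2$, $v'\in V$ and $\|v'\|\le a/2$. It equals
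$$sx+(1-s)\Big(p+\frac{v'-sv}{1-s}\Big).$$
Here $s\le1/2$ and $\|v'-sv\|\le2a$, so the point lies in $\operatorname{cvx}(T+x)$ by (3). Hence $b_j\ge a/2$. By (2), $\sigma_j=a_j\le ua$. ∎

**Proof of Lemma 8.** Take $\mu=0$. Part P2 follows from Lemma 6 and a union bound over the facets.

For P3, fix $T$ and $U$. Choose subspaces $L'\subset L$ of dimensions $N-2$ and $N-1$, with $U\subset L'$ and $T\subset L$. By Lemma 6, the event forces $\operatorname{dist}(x,L)\le4d/r$ and $\operatorname{dist}(x,L')\le2\varepsilon$. These conditions restrict $q$ orthogonal coordinates and one further coordinate, respectively. The probability is therefore at most $C\varepsilon\pi$, and we sum over $T$ and $U$.

For P1, suppose first that $r\le5d$. Choose $p$ with $\|p\|=r$ in the convex hull of a facet. With probability at least $c$, we have $x=-\tau p/r+w$ with $\tau\in[\rho/3,2\rho/3]$, $w\perp p$ and $\|w\|\le\rho/30$. The segment $[p,x]$ then contains $rw/(r+\tau)$, whose norm is at most $d/2$. This suffices because $\pi\le1$.

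Now suppose that $r>5d$. The point $p$ of $\operatorname{cvx}S$ nearest to $0$ lies in the hull of no facet. By Carathéodory's theorem, $S$ is affinely independent and $p$ is in the relative interior of its hull. Thus $p$ is orthogonal to $V=\operatorname{aff}S-p$.

The distance from $p$ to the relative boundary is $b=\sqrt{r^2-d^2}\in(9d/2,r]$. Let $p+bn$ be a nearest boundary point. Then $\langle y-p,n\rangle\le b$ for all $y\in\operatorname{cvx}S$.

Take $v\in V$ with $\|v+\rho n/2\|\le\rho/4$. The ray from $p$ in direction $-v$ leaves the simplex at a point $y=p-sv$ in the hull of a facet, where
$$4b/(3\rho)\le s\le4b/\rho.$$
Take $w\in V^\perp$ with $\|w+p/s\|\le d/(2s)$, and put $x=v+w$. Then
$$d'\le\Big\|\frac{y+sx}{1+s}\Big\|=\frac{\|p+sw\|}{1+s}\le\frac d2 .$$
Also $\|w\|\le3d/(2s)\le\rho/4$, so $\|x\|\le\rho$. For each $v$, the admissible $w$ fill a $q$-dimensional ball of radius at least $\rho d/(8r)$. Fubini's theorem and (A.2) give P1. ∎

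We also need an elementary recursion.

**Lemma 9.** *Let $\nu\ge1$ and $\zeta\ge0$. If $u_s\in[0,1]$ and $u_{s+1}\le u_s+C\zeta^{\nu+1}-cu_s^{\nu+1}$ for $s\ge0$, then $u_s\le C'(\zeta+s^{-1/\nu})$ for $s\geq1$, where $C'$ depends only on $c,C,\nu$.*

**Proof.** Decrease $c$ so that $u-cu^{\nu+1}$ is increasing on $[0,1]$. Put $\bar u=(C/c)^{1/(\nu+1)}\zeta$. We may assume $\bar u<1$. If $u_s\le\bar u$, then $u_{s+1}\le\bar u$. Otherwise $u_s^{\nu+1}-\bar u^{\nu+1}\ge(u_s-\bar u)^{\nu+1}$. In both cases $w_s=(u_s-\bar u)_+$ satisfies $w_{s+1}\le w_s(1-cw_s^\nu)$. Hence $w_{s+1}^{-\nu}\ge w_s^{-\nu}+c\nu$ as long as $w_{s+1}>0$, and $w_s\le(c\nu s)^{-1/\nu}$. ∎

## B Proof of Theorem 1

**Part (a).** Fix $s\le t$ and $j\le N$. By Lemma 6, with probability at least $1-C\varepsilon/t$, every $(j-1)$-subset $T$ of $Q_{s-1}$ satisfies
$$a(\mu,T+x_s)\ge\varepsilon t^{-1/q_j}a(\mu,T).$$
With probability at least $1-C\varepsilon$, this holds for all $s$ and $j$. List $S_t$ in order of arrival. When each element arrived, its predecessors were in the buffer. Multiplying the corresponding inequalities gives $d(\mu,S_t)\ge a(\mu,S_t)\ge\varepsilon^Nt^{-h}$.

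**Part (b).** Fix $t$, and let $\eta$ be a large constant multiple of $\eta_t$. For $t/2\le s\le t$, replace $\theta_s$ by $\mu$ whenever $\|\theta_s-\mu\|>\eta$. The new target is adapted, and the run changes only on an event of arbitrarily small probability. We may therefore assume that $\|\theta_s-\mu\|\le\eta$ throughout this interval. Below, scores and distances are evaluated at $\mu$.

*Claim.* For $0\le j\le N$ and $\delta>0$, there are $K_j$ and $c_j\in(0,1/2]$, independent of $t$ and $\eta$, such that for large $t$, with probability at least $1-\delta$, one of the following holds:

1. $d(\mu,S_t)\le K_j\eta$.
2. The first $j$ slots do not change during the last $\lfloor c_jt\rfloor$ steps, their levels are settled, and $a_j\le K_jt^{-h_j}$.

The case $j=N$ proves the theorem by (S2). The case $j=0$ is trivial.

Assume the claim for $j-1$ and put $n=\lfloor c_{j-1}t\rfloor$. Only its second alternative needs attention. Condition on $\mathcal F_{t-n}$, and suppose that at this time the first $j-1$ levels are settled, with $a:=a_{j-1}\le K_{j-1}t^{-h_{j-1}}$. If $a=0$, the second alternative gives $d(\mu,S_t)=0$ by (S2), so assume $a>0$.

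Run an auxiliary process for $n$ steps in which the first $j-1$ slots are frozen and slot $j$ is tested against every sample. Under the second alternative, it agrees with the true process in the first $j$ slots. Let $z_s\in[0,1]$ be its value of $\sigma_j/a$ after $s$ steps. Put $\nu=q_j$ and $\zeta=6\eta/a$.

By (S1), a candidate with normalized score $z'$ is accepted only if $z'<z_s+\zeta$, and it is always accepted if $z'<z_s-\zeta$. By Lemmas 6 and 7, the conditional mean of $z_{s+1}-z_s$ is at most
$$C\zeta(z_s+\zeta)^\nu-cz_s^{\nu+1}\mathbf 1\{z_s>2\zeta\}.$$
When $z_s/\zeta$ exceeds a large constant, the first term is at most half the size of the second. Otherwise both $z_s^{\nu+1}$ and the first term are $O(\zeta^{\nu+1})$. Hence
$$\mathbb Ez_{s+1}\le\mathbb Ez_s+C\zeta^{\nu+1}-c\,\mathbb Ez_s^{\nu+1}. \tag{4}$$
Jensen's inequality and Lemma 9 give $\mathbb Ez_s\le C(\zeta+s^{-1/\nu})$.

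Suppose that $\zeta\ge n^{-1/\nu}$. By Markov's inequality, $az_n\le C\eta/\delta$ with probability at least $1-\delta$. By (S3), this gives the first alternative.

Suppose instead that $\zeta<n^{-1/\nu}$. Then $z_n\le Cn^{-1/\nu}/\delta$ with probability at least $1-\delta$. For large $t$, this makes level $j$ settled and gives $a_j\le az_n\le K_jt^{-h_j}$.

It remains to show that slot $j$ is stable in this case. Summing (4) over the last $l\le n/2$ steps gives
$$\sum_{s=n-l}^{n-1}\mathbb E(z_s+\zeta)^{\nu+1}\le C\big(\mathbb Ez_{n-l}+l\zeta^{\nu+1}\big)\le Cn^{-1/\nu}.$$
By Lemma 6 and Hölder's inequality, the probability of a replacement during these steps is at most
$$C\sum_{s=n-l}^{n-1}\mathbb E(z_s+\zeta)^\nu\le C(l/n)^{1/(\nu+1)}.$$
This is at most $\delta$ for $l=\lfloor c_jt\rfloor$ with $c_j$ small. The total failure probability is at most $3\delta$. Since $\delta$ is arbitrary, the induction is complete. ∎

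## C Proofs of Theorem 2 and Corollary 3

**The offline rate.** Take $\mu=0$ and put $a_j=a(0,\{x_1,\dots,x_j\})$, which is almost surely positive. For $j<N$ we have $q_j>q$. Integrating the tail bound of Lemma 6 therefore gives
$$\mathbb E\big[(a_{j-1}/a_j)^q\mid x_1,\dots,x_{j-1}\big]\le C.$$
Hence $\mathbb P(a_N\le u)\le Cu^q\,\mathbb Ea_{N-1}^{-q}\le Cu^q$. A union bound gives $\mathbb P(d_t^{\rm off}\le u)\le Ct^Nu^q$, which proves the lower bound.

For $N=1$, the upper bound follows from $\mathbb P(d_t^{\rm off}>u)\le(1-cu^m)^t$ for $u\le\rho$. For $N\ge2$, take orthogonal vectors $z_1,\dots,z_{N-1}$ of length $\rho/(2N)$, and put $z_N=-\sum_{i<N}z_i$. Any $N-1$ of these vectors are linearly independent. For a small constant $\xi$, the balls $B(z_i,\xi)$ are disjoint and lie in $B(0,\rho)$. Moreover, any $N-1$ points from distinct balls form a matrix with least singular value at least $c$, so their convex hull is at distance at least $c$ from $0$.

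For $u\le\xi/3$, call an $N$-set *good* if it has one point in each ball and its convex hull is within $u$ of $0$. Let $p$ be the probability that $N$ samples form a good set. Points $y_i\in B(z_i,\xi/(3N))$, $i<N$, are completed to a good set by every
$$y_N=-\sum_{i<N}s_iy_i+w,\qquad |s_i-1|\le\frac{\xi}{3N},\quad w\perp y_1,\dots,y_{N-1},\quad\|w\|\le u.$$
Thus $p\ge cu^q$. By Lemma 6, any given $N-1$ points are completed with probability at most $Cu^q$. Two distinct index sets are therefore both good with probability at most $Cpu^q$.

There are $O(t^{2N-1})$ overlapping pairs of index sets. Chebyshev's inequality for the number of good sets yields
$$\mathbb P(d_t^{\rm off}>u)\le \frac{C}{t^Nu^q}+\frac Ct .$$
This proves part (a).

**The greedy rate.** Let $d_t,r_t,\pi_t$ be the quantities of Lemma 8 for $S_t$. Let $d_t'$ be the value of $d'$ for $S_{t-1}$ and $x_t$. For a fixed target, $d_t$ is nonincreasing. Since $r_t\le1$, P1 gives $\mathbb Ed_{t+1}\le\mathbb Ed_t-c\,\mathbb Ed_t^{q+1}$. Jensen's inequality and Lemma 9 prove the upper bound in (b).

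Both lower bounds follow from the next lemma.

**Lemma 10.** *Let $N\geq2$ and $\underline d,\delta\in(0,1)$. There are $c_1,c_2>0$ such that the following holds with $\ell_t=c_1t^{-1/q}(\log t)^{-2N}$, for every target and every $t_0\ge\max\{N,3\}$. On the event $d_{t_0}\ge\underline d$, with conditional probability at least $1-\delta$ given $\mathcal F_{t_0}$, the greedy rule has $d_t\ge\ell_t$ at all times $t\ge t_0$ before the first $s>t_0$ with $\|\theta_s-\mu\|>c_2\ell_s$.*

**Proof.** Take $c_2\le1/8$ and $c_1=\underline d\,\varepsilon^N$, where $\varepsilon\in(0,1)$ is chosen below. Let $\tau$ be the first $t>t_0$ with $d_t<\ell_t$ or $\|\theta_t-\mu\|>c_2\ell_t$.

*There are few swaps.* For $t_0<t<\tau$ we have $\|\theta_t-\mu\|\le c_2d_{t-1}$, and so
$$d_t\le\min\{d_{t-1},d_t'\}+2c_2d_{t-1}.$$
In particular, a swap implies $d_t'\le d_t\le2d_{t-1}$. It follows that $\log(d_{t-1}/d_t)\ge Z_t$, where
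$$Z_t=\tfrac14\mathbf 1\{d_t'\le d_{t-1}/2\}-2c_2\mathbf 1\{d_t'\le2d_{t-1}\}.$$
Consequently $\sum_{t_0<s\le t\wedge\tau}Z_s\le1+\log(1/\ell_t)$. By P1 and P2, we can fix $c_2$ so small that $\mathbb E[Z_s\mid\mathcal F_{s-1}]\ge c\pi_{s-1}$. Since $\{s\le\tau\}\in\mathcal F_{s-1}$,
$$\mathbb E\sum_{t_0<s\le t\wedge\tau}\pi_{s-1}\le C\big(\log t+\log(1/c_1)\big). \tag{5}$$

*The facets stay far from $\mu$.* Put $\varepsilon_s=\varepsilon(\log s)^{-2}$. Call a step $s\in(t_0,\tau]$ *exceptional* if the event in P3 occurs with parameter $\varepsilon_s$. Group the steps according to $2^i\le\log s<2^{i+1}$. By (5), the probability of any exceptional step is at most
$$C\varepsilon\sum_{i\ge0}4^{-i}\big(2^{i+1}+\log(1/c_1)\big)\le C\varepsilon\big(1+\log(1/c_1)\big). \tag{6}$$

Suppose that $t<\tau$ and that no step up to $t$ is exceptional. Consider a facet of $S_t$. Its points that arrived by time $t_0$ form a set $U$ with $d(\mu,U)\ge\underline d$. Add its other points in order of arrival. When $x_s$ is added, the points already present form a proper subset of the facet retained at step $s$. The distance is therefore multiplied by at least $\varepsilon_s\ge\varepsilon_t$. This proves $r_t\ge\underline d\,\varepsilon_t^{N-1}$.

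*The error stays large.* Suppose that $t\le\tau$ and that no step before $t$ is exceptional. This event belongs to $\mathcal F_{t-1}$. On it, $d_t<\ell_t$ requires $d_t'<\ell_t$. By P2, this has conditional probability at most
$$C\Big(\frac{\ell_t}{\underline d\,\varepsilon_t^{N-1}}\Big)^q=\frac{C\varepsilon^q}{t(\log t)^{2q}}.$$
The sum over $t$ is $O(\varepsilon^q)$. Both this sum and (6) tend to zero with $\varepsilon$. ∎

For part (b), fix $t_0$. Almost surely $d_{t_0}>0$, because no $N\le m$ samples have $\mu$ in their affine hull. Letting $\underline d$ and $\delta$ tend to zero in Lemma 10 proves (1).

For part (c), take a regular simplex with vertices $z_0,\dots,z_m$, centroid $\mu$ and circumradius $\rho/2$. Write its inradius as $2\underline d$, and apply Lemma 10 with $\delta=1/4$.

Since $q\ge3$, we can choose a multiple $t_0$ of $m+1$ so large that $c_2t\ell_t\ge1+t^{0.6}$ for all $t>t_0$. By Hoeffding's inequality and a union bound, we may also arrange that, with probability at least $3/4$,
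$$\Big\|\sum_{s=t_0+1}^t(x_s-\mu)\Big\|\le t^{0.6}\qquad\text{for all }t>t_0. \tag{7}$$

Let $E$ be the event that each $x_s$, $s\le t_0$, is within $\min\{\underline d,1/t_0\}$ of $z_{s\bmod(m+1)}$. It has positive probability and is independent of (7). On $E$, the convex hull of any $N$ of these samples lies within $\underline d$ of a proper face of the simplex, so $d_{t_0}\ge\underline d$. Also $\|\sum_{s\le t_0}(x_s-\mu)\|\le1$ on $E$. Together with (7), this gives $\|\theta_t-\mu\|\le c_2\ell_t$ for all $t>t_0$. Hence (1) holds with probability at least $\mathbb P(E)/2$. ∎

**Proof of Corollary 3.** Let $\bar x_t$ be the running mean. Kolmogorov's maximal inequality gives $\max_{t/2\le s\le t}\|\bar x_s-\mu\|=O_P(t^{-1/2})$.

Offline, choose the point nearest to $\bar x_t$ among the convex hulls of all $N$-subsets. Its error is at most $d_t^{\rm off}+2\|\bar x_t-\mu\|$, and no admissible estimator has error below $d_t^{\rm off}$. By Theorem 2(a), the threshold is $N/q\ge1/2$, that is, $3N\ge m+1$.

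Online, run the ranked rule with $\theta_t=\bar x_t$ and project $\bar x_t$ onto $\operatorname{cvx}S_t$. The error is at most $d(\mu,S_t)+\|\bar x_t-\mu\|$. By the two parts of Theorem 1, the threshold is $h\ge1/2$. The asymptotic formula follows from
$$\log\frac{m+1}{m-N+1}\le h\le\log\frac m{m-N}.$$

For the greedy rule with $2\le N\le m-2$, Theorem 2(c) gives $\sqrt t\,d(\mu,S_t)\to\infty$ with positive probability. The case $N=1\le m-2$ is covered by Theorem 1(a). ∎

## D Proofs of Theorem 4 and Corollary 5

**Part (a).** Condition on $\mathcal F_t$ and evaluate scores at $\theta_t$. Define
$$G_j=\sigma_j(\sigma_j/a_{j-1})^{q_j},$$
with $G_j=0$ if $\sigma_j=0$. Let $J$ be the first level that is not settled, or $J=N$ if all levels are settled. Put $G=\max_{j\le J}G_j\le1$. If $J<N$, then
$$G_j\le\sigma_j\le\sigma_J\le\gamma^{-m}G_J\qquad(j\ge J). \tag{8}$$

We first show that
$$d(\theta_t,S_t)\le CG^{N/(m+1)}. \tag{9}$$
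By (S3), the left side is at most $\sigma_J$. If $J<N$, use (8). If $J=N$, then $\sigma_j^{q_j+1}\le G\sigma_{j-1}^{q_j}$ for all $j$, where $\sigma_0=1$. Since $m+1+(j-1)q_j=j(q_j+1)$, induction gives $\sigma_j\le G^{j/(m+1)}$. This proves (9).

Next consider the potential $\Phi=\sum_jK^{-j}\sigma_j\in[0,1]$, for a constant $K\ge2$. Put $\sigma_j'=\sigma_j(y_1,\dots,y_{j-1},x_{t+1})$, and define the events
$$E_j=\{\sigma_j'<\sigma_j\},\qquad H_j=\{\sigma_j'\le\sigma_j/2\}.$$
With the target held fixed, the update changes $\Phi$ by at most
$$\sum_jK^{-j}\sigma_j\Big(\frac2K\mathbf 1_{E_j}-\frac12\mathbf 1_{H_j}\Big). \tag{10}$$
If no slot is replaced, every term vanishes. If slot $l$ is replaced, the terms with $j<l$ vanish, and all new scores beyond level $l$ are at most $\sigma_l$. The change is then at most
$$-\tfrac12K^{-l}\sigma_l\mathbf 1_{H_l}+\sum_{j>l}K^{-j}(\sigma_l-\sigma_j).$$
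This is bounded by (10), because $\sum_{j>l}K^{-j}\le2K^{-l-1}$.

Lemma 6 gives $\sigma_j\mathbb P(E_j)\le CG_j$ for all $j$. Lemma 7 gives $\sigma_j\mathbb P(H_j)\ge cG_j$ for $j\le J$. Using (8) for the levels beyond $J$, the conditional mean of (10) is at most
$$\Big(\frac{2C(1+\gamma^{-m})}K-\frac c2\Big)\sum_{j\le J}K^{-j}G_j.$$
For a sufficiently large constant $K$, this is at most $-c'G$ with $c'>0$.

Moving the target increases $\Phi$ by at most $3\|\theta_{t+1}-\theta_t\|$. Let $\Phi_t$ be the potential of $S_t$ at $\theta_t$. By (9),
$$\mathbb E\Phi_{t+1}\le\mathbb E\Phi_t-c\,\mathbb E\big[d(\theta_t,S_t)^{(m+1)/N}\big]+3\,\mathbb E\|\theta_{t+1}-\theta_t\|.$$
Summing over $t$ proves (a).

**Part (b).** Let $B(\theta^\circ,\rho_0)\subseteq\Theta$, and put $\omega=\beta^{1/(m+1)}$ and $n_j=\lceil\omega^{-q_j}\rceil$. For each $j\le N$, place independent uniform points of $B(0,\rho_0/(2N))$, called *knots*, at times $0,n_j,2n_j,\dots$. Let $\xi_j(t)$ interpolate them linearly, and define
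$$\theta_t=\theta^\circ+\sum_{j=1}^N\omega^j\xi_j(t).$$
This target stays in $\Theta$. Its steps are at most $\beta$, because $\omega^j/n_j\le\omega^{m+1}$ and $\rho_0\le1$.

Fix $t$ and $\varepsilon\in(0,1)$, and put $t_j=\max\{t-2n_j,0\}$. With probability at least $1-C\varepsilon$, the following hold for all $j\le N$:

1. Every $j$-subset $F$ of $Q_{t_j}$ satisfies $a(\theta_t,F)\ge\varepsilon\omega^j$.
2. For $t_j<s\le t$, every $(j-1)$-subset $T$ of $Q_{s-1}$ satisfies $a(\theta_t,T+x_s)\ge\varepsilon\omega\,a(\theta_t,T)$.

The first statement is vacuous if $t_j=0$. Otherwise the two knots of $\xi_j$ surrounding $t$ have no influence up to time $t_j$, and one of them has weight at least $1/2$ in $\xi_j(t)$. Condition on everything except that knot. Then $Q_{t_j}$ is fixed, while $\theta_t$ is uniform on a ball of radius at least $c\omega^j$. Each $\operatorname{aff}F$ lies in a hyperplane, so the failure probability is at most $C\varepsilon$.

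For the second statement, condition on the whole target path, which leaves the samples i.i.d. By Lemma 6, the failure probability is at most $Cn_j(\varepsilon\omega)^{q_j}\le C\varepsilon$.

On these events, every $j$-subset $F$ of $Q_t$ with $j\le N$ satisfies $a(\theta_t,F)\ge(\varepsilon\omega)^j$. If its newest point arrived by time $t_j$, this follows from the first statement. Otherwise it follows from the second statement and induction on $j$. Taking $F=S_t$ and $C\varepsilon\le1/2$ proves (b). ∎

**Proof of Corollary 5.** We use the stability argument of [3]. Comparison with $\alpha=0$ gives $\|\alpha_t\|_1\le\|x_t\|^2/(2\lambda)$. Hence $\hat g_{t+1}-\hat g_t$ is $(C/t)$-Lipschitz on $\Theta^k$. Adding the strong convexity inequalities at the two minimizers gives
$$\kappa_1\|\mathbf D^\star_{t+1}-\mathbf D^\star_t\|_F^2\le\frac Ct\,\|\mathbf D^\star_{t+1}-\mathbf D^\star_t\|_F.$$
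Each column of $\mathbf D_s^\star$ is therefore an adapted target with path length at most $C$ on $[t,2t]$. By Theorem 4(a),
$$\frac1t\sum_{s=t}^{2t-1}\mathbb E\|\mathbf D_s[i]-\mathbf D_s^\star[i]\|^{(m+1)/N}\le\frac Ct.$$
Apply Jensen's inequality and sum over the $k$ columns. ∎
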